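# Testing Quantile Forecast Optimality from Revisions Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal mean forecasts of a fixed target have unpredictable revisions, so their optimality can be assessed from one forecast path, before the target is observed. Quantiles obey no law of iterated expectations, and their optimal revisions can be predictable. This paper shows that a revision test nevertheless exists as soon as two quantile levels are reported. The test needs no outcome, and controls size in finite samples without stationarity, smoothness or moment conditions. Our main theorem establishes its power against small transitory departures from a martingale. As a consequence, Gaussian fan charts with invertible ARMA revisions can be optimal over many horizons only if the revisions are white noise. With $N$ revisions, first-order autocorrelation is detected down to $N^{-1/2}$ times a power of $\log N$. Up to the logarithm, this is the boundary for mean forecasts and cannot be improved. With only one quantile level, no outcome-free test has power.

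## 1 Introduction

Central banks, risk managers and nowcasters publish quantile forecasts of the same target at many successive dates. For mean forecasts, such a sequence can be checked against itself. Optimality makes it a martingale, so autocorrelated revisions reveal smoothing or overreaction (Nordhaus, 1987). Patton and Timmermann (2012) derive further restrictions of this kind. Several need no data on the target, which matters when the target is latent, subject to revision or far in the future.

Fosten, Gutknecht and Pohle (2024) bring multi-horizon optimality testing to quantiles, through joint Mincer-Zarnowitz regressions and a test of monotone expected loss. Both need realised outcomes for a long series of targets. It remains unclear whether the revisions themselves carry comparable information. There is good reason to doubt it. If $M_n$ is a Gaussian random walk of optimal medians, then $M_n+\frac12\sin M_n$ is optimal for a monotone transform of the target, yet its revisions are negatively autocorrelated. In fact, *every* stochastic process is an optimal sequence of $\tau$-quantile forecasts for some target.

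This paper shows that a second quantile level changes the answer. We split the statistic of Nordhaus according to the levels that the forecast crosses. Optimality forces the resulting profile to have mean zero at the unknown outcome, and two quantiles place the outcome in a known interval with known probability. We can therefore reject if the profile is large throughout that interval and bounded below elsewhere. Our main result, Theorem 2, constructs weights that achieve this under a nonparametric class of alternatives, by pooling evidence across levels at all scales.

We give two applications. The first recovers the white noise property of revisions for Gaussian fan charts. The second determines, up to logarithms, the smallest autocorrelation that can be detected from one path. The size guarantee holds for every $N$. The power guarantees involve large powers of logarithms, so they identify what is testable asymptotically and do not describe power at the horizons typical of applications.

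In the existing literature, revision tests beyond the mean use probabilities of fixed events (Augenblick and Rabin, 2021; Foster and Stine, 2021) or complete predictive distributions (Wilkinson and Ferro, 2026). These objects are martingales under optimality, whereas finitely many quantiles are not. The failure of iterated quantiles is studied by de Castro et al. (2023). Yang and Zentefis (2024) and Kolotilin and Wolitzky (2024) characterise the distribution of one posterior quantile at one date. Betting tests of calibration (Arnold et al., 2023; Antonov et al., 2026) are valid in finite samples, but draw their power from many outcomes. To our knowledge, no consistent test has been available for a single path of finitely many quantiles.

We borrow three ideas. The size argument is testing by betting (Shafer, 2021). Lemma 1(i) is a support function argument of the type used by Beresteanu et al. (2011). Balancing Haar coefficients one at a time comes from the online discrepancy method of Dwivedi et al. (2019), which our small-scale correction follows closely.

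Section 2 defines optimality for a forecast path. Section 3 gives the test and the main theorem, Section 4 the applications, and Section 5 concludes. Proofs are in the appendix.

## 2 Optimality of Quantile Forecast Paths

A target $Y$ is forecast at dates $n=0,\dots,N$, where date $n$ corresponds to horizon $N+1-n$. The forecaster reports $Q_{n,1}<\dots<Q_{n,K}$ for levels $0<\tau_1<\dots<\tau_K<1$. Let $\mathcal H_n$ be generated by the reports up to date $n$. As in Fosten et al. (2024), outcomes are continuous, so that conditional quantiles have exact coverage.

**Definition 1 (Optimality).** The path is *optimal for $Y$* if there are increasing information sets $\mathcal F_n\supset\mathcal H_n$ with $\Pr(Y\le Q_{n,k}\mid\mathcal F_n)=\tau_k$ for all $n$ and $k$.

By iterated expectations, this is equivalent to
$$\Pr(Y\le Q_{n,k}\mid\mathcal H_n)=\tau_k\quad\text{for all }n,k.\tag{1}$$

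**Definition 2 (Rationalisability).** The law of a forecast path is *rationalisable* if it is the law of a path that is optimal for some $Y$.

This is exactly what optimality implies when $Y$ is unobserved.

**Lemma 1.** *(i) A law is rationalisable if and only if, for all bounded $\mathcal H_n$-measurable weights $\omega_{n,k}$,*
$$\mathrm E\Big[\inf_y\sum_{n,k}\omega_{n,k}\big(1\{y\le Q_{n,k}\}-\tau_k\big)\Big]\le0.$$
*(ii) A law is rationalisable if $\max_nQ_{n,k}<\min_nQ_{n,k+1}$ almost surely for each $k<K$. In particular, every law with $K=1$ is rationalisable.*

With $K=1$, an outcome-free test of level $\alpha$ therefore has power at most $\alpha$ against every alternative. With $K\ge2$, restrictions can arise only when one quantile travels through values occupied by another at a different date.

## 3 Quantile Revision Test

### 3.1 Null Hypothesis and Test Statistic

Let $K\ge2$. The null hypothesis $H_0$ is that the law of the path is rationalisable. Write $X_n=Q_{n,1}$ and $\Delta X_n=X_n-X_{n-1}$, and measure all levels from $Q_{0,1}$, so that $X_0=0$.

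Take $\mathcal H_n$-measurable *positions* $A_n$ with $|A_n|\le D$, and define the *profile*
$$W_n(y)=\sum_{m<n}A_m\big(1\{y\le X_{m+1}\}-1\{y\le X_m\}\big).$$
Its integral over $y$ is $\sum_{m<n}A_m\Delta X_{m+1}$, the profit from trading the forecast as if it were a price. When $A_m$ is the last revision, this profit is the autocovariance statistic of Nordhaus.

Set all remaining positions to zero as soon as $\inf_yW_n(y)<-D$, and let $\overline W$ be the resulting final profile. Then $\overline W\ge-2D$. The test statistic is
$$\widehat U=(\tau_2-\tau_1)\inf_{Q_{N,1}<y\le Q_{N,2}}\Big(1+\frac{\overline W(y)}{2D}\Big).$$
If the single outcome $Y$ is observed, we may instead use $\widehat U_Y=1+\overline W(Y)/(2D)$, which also allows $K=1$.

**Theorem 1.** *Under $H_0$, $\mathrm E[\widehat U]\le1$, and hence $\Pr(\widehat U\ge1/\alpha)\le\alpha$. If the path is optimal for $Y$, the same holds for $\widehat U_Y$.*

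We reject when the statistic is at least $1/\alpha$. Averages of such statistics, over position rules or over arbitrarily dependent targets, also give level $\alpha$ tests.

### 3.2 Construction of the Positions

A random walk crosses a typical level about $\sqrt N$ times. Heuristically, evidence collected separately at each level could thus reveal only autocorrelations of order $N^{-1/4}$. To reach $N^{-1/2}$, gains must be shared between levels.

Our device is to take a position $a$ at the midpoint of an interval and hold it until exit. An upward exit adds $a$ to the profile on the right half. A downward exit subtracts $a$ on the left half. Either way, the difference between the halves changes by exactly $a$.

The rule depends on a large integer $b$, a signal size $\rho\in(0,1]$, and *instruments* $G_n^{s}$ for $s=\pm1$. Each instrument is an interval, possibly empty, determined by $X_0,\dots,X_{n-1}$. It marks values of $X_n$ at which we suspect that the forecast is too low ($s=1$) or too high ($s=-1$). Set
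$$S=b^{16},\qquad\delta=b^{-19},\qquad\ell=b^{44},\qquad D=b^{38},$$
and define the integer $J$ by $b^{38}\le\rho2^J<2b^{38}$. We use $\operatorname{sgn}0=1$.

Trading takes place only in the *windows* $V_z=(\ell z-\delta/2,\ell z+\delta/2]$, with *labels* $z\in\mathbb Z$. A *dyadic interval* of labels is $I=[2^jq,2^j(q+1)]$, where $q\in\mathbb Z$ and $1\le j\le J$. Those with $j=J$ are called *blocks*.

The position is the sum of the stakes of the open *bets*, at most one per dyadic interval, plus a *correction*. It changes only at *landings* $T_1<T_2<\cdots$, whose labels are $Z_1,Z_2,\dots$. We start from $T_0=0$ and $Z_0=0$, with no bets and zero correction. After landing $i$, define:

- $a_i$, the change in position at $T_i$;
- $\nu_i$, the signed measure with mass $a_j$ at $X_{T_j}$ for each $j\le i$;
- $g_i(z)=W_{T_i}(\ell z+\ell/2)$, the profile between windows $z$ and $z+1$;
- $d_I(i)$, the mean of $g_i(z)$ over the unit intervals $[z,z+1]$ in the right half of $I$, minus its mean over the left half.

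The next landing is then determined in three steps.

1. **Plan.** For each $z\ne Z_i$, plan to close every bet whose interval does not have $z$ in its interior. If $z$ is the midpoint of a dyadic interval $I$ with no open bet, plan also to open a bet on $I$ with stake $-S\operatorname{sgn}d_I(i)$. Let $p(z)\in S\mathbb Z$ be the resulting change in total stake.

2. **Wait.** Let $T_{i+1}$ be the first date $n>T_i$ at which $X_n\in V_z\subset G_n^{\operatorname{sgn}p(z)}$ for some $z\ne Z_i$. Set $Z_{i+1}=z$ and execute the plan for $z$.

3. **Correct.** If $p(z)=0$, leave the correction unchanged. Otherwise replace it by
$$-\sum_\Lambda\operatorname{sgn}\Big(\int\chi_\Lambda\,d\nu_i\Big)\chi_\Lambda(X_n).\tag{2}$$
Here $\Lambda$ ranges over $V_z$ and its subintervals obtained by fewer than $6b$ bisections. The function $\chi_\Lambda$ equals $1$ on the right half of $\Lambda$, $-1$ on its left half and $0$ elsewhere.

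The bets flatten the profile within blocks, and the correction smooths it within windows. Waiting ensures that every trade is made in the direction favoured by the instruments.

### 3.3 Assumptions and Power

The following assumptions describe the alternative and play no part in size control. We regard $X_0,\dots,X_N$ as the start of an infinite process, with its natural filtration.

**A1:** $X_n=M_n+r_n$, where $M_n$ is a martingale, $|\Delta X_n|\le b$ and $|r_n|\le b\rho$.

**A2:** $s\,r_n\le-\rho$ whenever $X_n\in G_n^s$.

**A3:** On each $G_n^s$, the conditional law of $X_n$ given the past has a positive density whose logarithm is $b$-Lipschitz.

**A4:** For every $n$, every $s$ and every interval $V$ of length $\delta$ centred within $b$ of $X_n$, the conditional probability at date $n$ that $X_m\in V\subset G_m^s$ for some $n<m\le n+b^3$ is at least $\delta/b^3$.

**A5:** $1/N\le\rho\le1$ and $b\ge\max(b_0,\log N)$, where $b_0$ is a sufficiently large absolute constant.

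Assumptions A1 and A2 say that the forecast differs from a martingale by a transitory error of size about $\rho$, whose sign the instruments sometimes reveal. The martingale need not be Gaussian, stationary or homoskedastic. A3 is a local smoothness condition. A4 requires errors of both signs to be possible at every level. Some such condition is necessary, since the optimal forecast $M_n+\frac12\sin M_n$ has an error that is determined by its level.

By A5, $J\le2b$. Open bets are nested, so $|A_n|\le\bar A:=3b^{17}\le D$.

Let $L=b^{83}/\rho$. A level $y$ is *well crossed* if $X_0,\dots,X_N$ passes from one side of $[y-L,y+L]$ to the other at least $b^{35}$ times.

**Theorem 2.** *Under A1 to A5, with probability at least $1-e^{-b}$:*

*(i) $W_n(y)\ge-D$ for all $n\le N$ and all $y\in\mathbb R$;*

*(ii) $W_N(y)\ge b^{40}$ at every well crossed level $y$.*

*On this event, $\widehat U\ge(\tau_2-\tau_1)b^2/2$ if every point of $(Q_{N,1},Q_{N,2}]$ is well crossed, and $\widehat U_Y\ge b^2/2$ if $Y$ is well crossed.*

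A diffusive path makes about $\sqrt N/L$ such crossings near its final value. The theorem therefore gives power once $\rho\sqrt N$ exceeds a fixed power of $b$, as the next section makes precise.

## 4 Applications to Gaussian Fan Charts

Let $\eta_n$ be independent standard normal variables, and consider
$$Q_{n,k}=\mu_n+\Phi^{-1}(\tau_k)\sqrt{N+1-n},\qquad\Delta\mu_n=\sum_{j=0}^{n-1}\theta_j\eta_{n-j},\tag{3}$$
with $\mu_0=0$ and $\theta_0=1$. Assume that $\sum_jj^2|\theta_j|<\infty$ and that $\theta(x)=\sum_j\theta_jx^j$ has no zero in the closed unit disc. This covers all causal and invertible ARMA filters. If $\theta_j=0$ for all $j\ge1$, the path is optimal for $Y=\mu_N+\eta_{N+1}$. Throughout, $\alpha\in(0,1)$ and the quantile levels are fixed.

### 4.1 White Noise Revisions

**Corollary 1.** *Let $K\ge2$, and fix $\theta$ with $\theta_j\ne0$ for some $j\ge1$. There is a level $\alpha$ test of $H_0$, using one path and no outcome, whose power against (3) tends to one as $N\to\infty$. Hence (3) is rationalisable for infinitely many $N$ if and only if the revisions $\Delta\mu_n$ are white noise.*

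The null hypothesis here is not Gaussian. For large $N$, no outcome variable and no information sets, however irregular, can make such autocorrelated forecasts optimal. Yet by Lemma 1, each of the $K$ quantile paths is rationalisable on its own.

### 4.2 The Detection Boundary

Now let $\theta_j=\phi^j$ with $|\phi|\le1/2$, so that $\Delta\mu_n=\phi\Delta\mu_{n-1}+\eta_n$. Positive $\phi$ represents smoothing and negative $\phi$ overreaction.

**Corollary 2.** *Let $K\ge2$.*

*(i) There is a level $\alpha$ test of $H_0$, not depending on $\phi$ and using one path and no outcome, whose power tends to one uniformly over $(\log N)^{120}/\sqrt N\le|\phi|\le1/2$.*

*(ii) Every level $\alpha$ test based on one path has power at most $\alpha+C|\phi|\sqrt N$, for an absolute constant $C$.*

*If $Y=\theta(1)\sum_{n\le N}\eta_n+\eta_{N+1}$ is observed, both statements hold for tests of optimality for $Y$, for every $K\ge1$.*

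The detection boundary is thus $N^{-1/2+o(1)}$. Once two quantiles are reported, neither further quantiles nor the outcome can improve its exponent.

## 5 Conclusion

The absence of a law of iterated quantiles does not prevent revision testing. One quantile level leaves the forecast path unrestricted. Two levels allow smoothing and overreaction to be detected from a single path at the rate available for means, up to logarithms, with size controlled over all optimal forecasters.

We have not tried to optimise the logarithmic factors, and do not know whether they can be removed. Since Theorem 1 holds for every bounded position rule, rules tuned to short paths can be developed without further work on size.

## References

Antonov, I., S. Mukherjee, R. Pibernik and Y. J. Choe (2026). Bet on features: anytime-valid and feature-aware auditing of conditional quantile forecasters. arXiv:2607.11653.

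Arnold, S., A. Henzi and J. F. Ziegel (2023). Sequentially valid tests for forecast calibration. *Annals of Applied Statistics* 17.

Augenblick, N. and M. Rabin (2021). Belief movement, uncertainty reduction, and rational updating. *Quarterly Journal of Economics* 136.

Beresteanu, A., I. Molchanov and F. Molinari (2011). Sharp identification regions in models with convex moment predictions. *Econometrica* 79.

de Castro, L., B. N. Costa, A. F. Galvao and J. P. Zubelli (2023). Conditional quantiles: an operator-theoretical approach. *Bernoulli* 29.

Dwivedi, R., O. N. Feldheim, O. Gurel-Gurevich and A. Ramdas (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174.

Fosten, J., D. Gutknecht and M.-O. Pohle (2024). Testing quantile forecast optimality. *Journal of Business & Economic Statistics* 42.

Foster, D. P. and R. A. Stine (2021). Threshold martingales and the evolution of forecasts. arXiv:2105.06834.

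Kolotilin, A. and A. Wolitzky (2024). Distributions of posterior quantiles via matching. *Theoretical Economics* 19.

Nordhaus, W. D. (1987). Forecasting efficiency: concepts and applications. *Review of Economics and Statistics* 69.

Patton, A. J. and A. Timmermann (2012). Forecast rationality tests based on multi-horizon bounds. *Journal of Business & Economic Statistics* 30.

Shafer, G. (2021). Testing by betting: a strategy for statistical and scientific communication. *Journal of the Royal Statistical Society A* 184.

Wilkinson, T. S. and C. A. T. Ferro (2026). Calibrated probability forecast sequences and measure-valued martingales. arXiv:2606.31621.

Yang, K. H. and A. K. Zentefis (2024). Monotone function intervals: theory and applications. *American Economic Review* 114.

# Appendix

## A Characterisation of Rationalisability

**Proof of Lemma 1.** (i) For necessity, evaluate the sum at $y=Y$ and use (1).

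For sufficiency, let the $y_j$ be the reported values together with their maximum plus one. They represent all the intervals on which the indicators $1\{y\le Q_{n,k}\}$ are constant. The $\mathcal H_N$-measurable probability vectors $(\pi_j)$ form a convex, weakly compact set in $L^2$. Its image in $\bigoplus_{n,k}L^2(\mathcal H_n)$ under
$$\pi\mapsto\Big(\mathrm E\Big[\sum_j\pi_j\big(1\{y_j\le Q_{n,k}\}-\tau_k\big)\Bigm|\mathcal H_n\Big]\Big)_{n,k}$$
is also convex and weakly compact.

If the image omits zero, strict separation gives square-integrable weights for which the expectation in the lemma is positive. Truncation preserves this, contradicting the hypothesis. So some $\pi$ maps to zero. Draw $j$ from $\pi$, and draw $Y$ from a density on the interval represented by $y_j$. Then (1) holds.

(ii) Put $\tau_0=0$ and $\tau_{K+1}=1$. Independently of the path, choose $k\in\{0,\dots,K\}$ with probability $\tau_{k+1}-\tau_k$. Draw $Y$ from a density on $(\max_nQ_{n,k},\min_nQ_{n,k+1})$, where $Q_{n,0}=-\infty$ and $Q_{n,K+1}=\infty$. Then (1) holds. ∎

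## B Proofs of Lemmas and Theorems

**Proof of Theorem 1.** By (1), each term of $\overline W(Y)$ has mean zero, so $\mathrm E[\widehat U_Y]=1$. Since $1+\overline W/(2D)\ge0$,
$$\widehat U_Y\ge1\{Q_{N,1}<Y\le Q_{N,2}\}\,\widehat U/(\tau_2-\tau_1).$$
Conditioning on $\mathcal H_N$ gives $\mathrm E[\widehat U]\le1$. Markov's inequality completes the proof. ∎

The proof of Theorem 2 is deterministic once the estimates in Lemma B.1 hold. That lemma is proved at the end of this section.

**Notation.** We run the position rule indefinitely, without the stopping rule of Section 3.1. Constants $C$, and those implied by $O(\cdot)$, are absolute. A subscript $i$ on $A$, $M$ or $r$ now refers to date $T_i$, and $\Delta$ denotes the change from landing $i$ to landing $i+1$. With the offset $o_i=X_{T_i}-\ell Z_i$,
$$\ell Z_i=M_i+r_i-o_i.\tag{4}$$

*Move* $i$ goes from $Z_i$ to $Z_{i+1}$. It is a *skip* if $|\Delta Z_i|\ge2$. A *stretch* is a set of consecutive moves $i_1\le i<i_2$ with $i_2\le N$. Put $\varepsilon=b^{-17}$.

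For a dyadic interval $I=[l,l+2w]$ we use two pairs $(f,A')$.

- **Tent.** Here $f(z)=-(1-|z-l-w|/w)^+$, and $A_i'$ is $A_i$ less the stakes on $I$ and on intervals containing $I$.
- **Ramp**, when $I$ is a block. Here $f(z)=\min\{(z-l)^+,2w\}/(2w)$ and $A_i'=A_i$.

Since $g_i(z)=\sum_{j<i}A_j(1\{z<Z_{j+1}\}-1\{z<Z_j\})$, the sum $\sum_{j<i}A_j\Delta f(Z_j)$ equals $d_I(i)$ for the tent. For the ramp it equals the mean $\bar g_I(i)$ of $g_i$ over $I$.

Set $f'=0$ at the kinks of $f$, and let $c_i=A_i'f'(Z_i)$. An open bet always has the current label in its interior. Consequently, when $Z_i$ is a kink, $A_i'$ is just the correction and $|A'_i|\le6b$.

**Lemma B.1.** *Under A1 to A5, all landings occur almost surely. With probability at least $1-e^{-b}$, the following hold simultaneously for all stretches, labels and dyadic intervals.*

*(i) Every move of the stretch has length at most $b$.*

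*(ii) If no move of the stretch starts at $u$, then at most $b^2|u-z|$ start at $z$.*

*(iii) If the stretch has $t$ moves, at most $4\varepsilon t+b^2$ of them are skips. The same holds when only the moves starting within $b$ of a given label are counted.*

*(iv) If the stretch has $t$ moves, then $|\sum\Delta M_i|\le\ell b^2\sqrt t$. If it has $t$ moves with $c_i\ne0$, then $|\sum c_i\Delta M_i|\le(\bar A/w)\ell b^2\sqrt t$.*

*(v) For $i\le N$ and $y\in V_z$, let $\lambda(y)$ be the fraction of $V_z$ to the left of $y$. Then*
$$\big|\nu_i(V_z\cap(-\infty,y))-\lambda(y)\nu_i(V_z)\big|\le Cb^{37}.$$

*(vi) If $[l,l+2w]$ is a block and $X$ crosses $[\ell(l-1),\ell(l+2w+1)]$ at least $t$ times by date $N$, then at least $t/2-b^2$ bets on that block are opened by date $N$.*

**Proof of Theorem 2.** We work on the event of Lemma B.1, and (i) to (vi) refer to its parts.

*Step 1: a decomposition.* Fix $I$, one of the pairs $(f,A')$, and a stretch. Let $\kappa$ be the number of bets on $I$ opened at landings $i_1\le i<i_2$. We show that
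$$\sum_{i=i_1}^{i_2-1}A_i'\Delta f(Z_i)=R+O\big((\kappa+1)b^5+b^{20}\sqrt{\kappa+1}\big),\qquad R=-\frac1\ell\sum_{i=i_1+1}^{i_2}f'(Z_i)a_ir_i.\tag{5}$$

The stretch splits into at most $2\kappa+2$ pieces, in each of which a bet on $I$ is either open throughout or absent throughout. In the first case no move starts at $l$. In the second, none starts at $l+w$.

Call a move *near* if it starts within $b$ of a kink. Let $t_1$ count the near moves, and let $t_2$ count the moves starting in $I$. Applying (ii) to each piece gives
$$t_1\le C(\kappa+1)b^4w,\qquad t_2\le C(\kappa+1)b^2w^2.\tag{6}$$

By (i), $A_i'\Delta f(Z_i)=c_i\Delta Z_i$, except at unit moves from a kink and at near skips. The former each give an error of at most $6b/w$, and the latter at most $2\bar Ab/w$. By (iii) and (6), the total error is at most
$$C\big(bt_1+b^{18}(\varepsilon t_1+b^2)\big)/w=O\big((\kappa+1)b^5+b^{20}\big).$$

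Now substitute (4) into $\sum c_i\Delta Z_i$. By (iv) and (6), the martingale part is $O(b^{20}\sqrt{\kappa+1})$.

For the remaining part, sum by parts. If move $i-1$ is not near, it reaches no kink. If moreover it starts inside $I$, no bet on $I$ or on an interval containing $I$ opens or closes at landing $i$. Thus $c_i-c_{i-1}=f'(Z_i)a_i$ after every move that is not near. Since $|r_i-o_i|\le2b$,
$$\frac1\ell\sum c_i\Delta(r_i-o_i)=R+\frac1\ell\sum_{i=i_1+1}^{i_2}f'(Z_i)a_io_i+O\Big(\frac{\bar Ab(t_1+1)}{\ell w}\Big).$$
The last term is $O(\kappa+1)$.

For the offset sum, integrating (v) over $y\in V_z$ gives $|\int_{V_z}(x-\ell z)\,d\nu_i(x)|\le C\delta b^{37}$. Group the sum by windows. At most $2w$ windows contribute, each with $|f'|\le1/w$, so the term is $O(\delta b^{37}/\ell)=O(1)$. This proves (5).

*Step 2: the profile is nearly constant on blocks.* Use the tent. Since $w\rho/\ell\le b^{-6}$, A1 and (6) give
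$$|R|\le(t_2+1)\frac{2\bar Ab\rho}{\ell w}=O\big((\kappa+1)b^{14}\big).$$

Suppose that $d_I(i_2)>0$, and let $i_1$ be the last earlier index with $d_I(i_1)\le0$. Every bet on $I$ opened from landing $i_1+2$ onwards in this stretch has stake $-S$. A completed bet on $I$ moves $f$ from $-1$ to $0$, so it adds exactly its stake to $d_I$. The bets on $I$ therefore contribute $-S\kappa+O(S)$.

A bet on an interval strictly containing $I$ opens and closes where $f=0$. Only those straddling an end of the stretch contribute, and their total is $O(JS)$. Combining these facts with (5),
$$d_I(i_2)\le-b^{16}\kappa+C\big((\kappa+1)b^{14}+b^{20}\sqrt{\kappa+1}\big)\le Cb^{24}.$$
The case $d_I(i_2)<0$ is symmetric.

The value $g_i(z)$ equals its block mean plus $J$ terms of the form $\pm d_I(i)/2$. It is therefore within $Cb^{25}$ of its block mean.

*Step 3: block means grow.* Use the ramp on the stretch $0\le i<i_2$. The correction changes by at most $12b\le S/2$. So each nonzero trade has the sign of its plan, and has size at least $S/2$. By A2 it satisfies $-a_ir_i\ge\rho S/2$. In particular, every term of $R$ is nonnegative.

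Consider a completed bet on the block, lasting $t$ moves. The label moves by at least $w$, so $M$ moves by at least $\ell w/2$. By (iv), $t\ge w^2/(4b^4)$. As $w\ge b^{38}/2$, (iii) shows that at most $t/8-1$ of these moves are skips.

Consecutive unit moves alternate in parity. Hence at least $t/4$ of the moves are unit moves ending at an odd label, necessarily inside the block. At such a landing no bet closes and exactly one opens, so the trade is nonzero.

At least $\kappa-1$ bets on the block are completed, and $w\rho/\ell\ge b^{-6}/2$. For $\kappa\ge1$ it follows that
$$R\ge(\kappa-1)\,\frac{w^2}{16b^4}\,\frac{\rho S}{4w\ell}\ge\frac{(\kappa-1)b^6}{128}.$$
Together with (5), and with $R\ge0$ when $\kappa=0$, this gives
$$\bar g_I(i_2)\ge\kappa b^6/256-Cb^{34}.$$

*Step 4: all levels and dates.* Summation by parts gives
$$W_{T_i}(y)=\nu_i((-\infty,y))-A_i1\{y>X_{T_i}\}.$$
Outside the windows this equals one of the $g_i(z)$. On $V_z$, by (v), it is within $Cb^{37}$ of a convex combination of $g_i(z-1)$ and $g_i(z)$. For $T_i\le n\le T_{i+1}$, the profile $W_n$ differs from $W_{T_i}$ by at most $\bar A$.

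At most $N$ landings occur by date $N$. Steps 2 and 3 therefore give, for all $n\le N$ and all $y$,
$$W_n(y)\ge\kappa_n(y)\,b^6/256-Cb^{37}.$$
Here $\kappa_n(y)$ is the least number of bets opened by date $n$ on a block within distance one of $y/\ell$. For $b\ge b_0$ the right side exceeds $-D$, which is the first claim of the theorem.

Since $\ell(2^J+2)\le L$, the intervals in (vi) for these blocks lie inside $[y-L,y+L]$. A well crossed $y$ thus has $\kappa_N(y)\ge b^{35}/2-b^2$, and so $W_N(y)\ge b^{40}$. This is the second claim. The stopping rule is never triggered, so $\overline W=W_N$ and the bounds on the statistics follow. ∎

**Proof of Lemma B.1.** We first show that $X$ rarely passes a window without landing in it.

> **(P)** Suppose that at a stopping time $|X_n-\ell u|\le b$ and the current label is not $u$. Then, with conditional probability at least $1-\varepsilon$, a landing at $u$ occurs before $X$ reaches distance $\ell/2$ from $\ell u$.

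By repeated use of A4, $X$ leaves every bounded interval almost surely. Until one of the two events in (P) occurs, there is no other landing, so $p(u)$ is fixed.

Start an *attempt*, lasting $b^3$ dates, whenever $|X_n-\ell u|\le b$ and no attempt is running. By A4, each attempt produces a landing with probability at least $b^{-22}$. The expected number of attempts is thus at most $b^{22}$.

During an attempt, $|X_n-\ell u|\le b+b^4$. Suppose it ends with $X_n>\ell u+b$; the other side is symmetric. Up to the start of the next attempt, $M_n-\ell u+b$ is a nonnegative martingale with initial value at most $2b^4$. It reaches $\ell/2$ with probability at most $4b^4/\ell$. The probability that (P) fails is therefore at most $4b^{26}/\ell\le\varepsilon$.

Applying (P) at successive windows gives, conditionally on the past at $T_i$,
$$\Pr\Big(\sup_{T_i\le n\le T_{i+1}}|X_n-\ell Z_i|\ge(j+\tfrac12)\ell\Big)\le2\varepsilon^j,\qquad j\ge1.\tag{7}$$
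Hence all landings occur. By dominated convergence, $(M_i)$ is a martingale, and the conditional expectation of $e^{|\Delta M_i|/\ell}$ is at most $C$.

*(i)* By (7), this fails with probability at most $2N\varepsilon^b$. When it holds, the first $N$ moves stay in $[-bN,bN]$, and only labels and dyadic intervals inside $[-e^{2b},e^{2b}]$ need be considered. Each union bound below then involves at most $e^{Cb}$ events.

*(ii)* Take $u>z$; the other case is symmetric. By (4) and (7), $\Delta Z_i$ has conditional mean $O(b/\ell)$, and skips contribute $O(\varepsilon)$ to that mean. So a move from $z$ goes to $z+1$ with probability at least $1/4$.

If $u>z+1$, stop $X$ when it next leaves $(\ell z+b,\ell u-b)$. Optional stopping shows that it exits at the top with probability at least $1/(2(u-z))$. It is then within $b$ of $\ell u$.

By (P), each departure from $z$ therefore reaches $u$ before returning to $z$ with probability at least $1/(16(u-z))$. The probability of $b^2(u-z)$ successive failures is at most $e^{-b^2/16}$.

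*(iii)* Whether a move is counted is known when it starts, and by (7) it is a skip with conditional probability at most $2\varepsilon$. Fix a starting index, and let $\sigma_t$ be the number of skips among the first $t$ counted moves. Then $\exp(\sigma_t-4\varepsilon t)$ is a supermartingale. By Ville's inequality, it ever exceeds $e^{b^2}$ with probability at most $e^{-b^2}$.

*(iv)* For $|x|\le1/2$, the conditional expectation of $e^{x\Delta M_i/\ell}$ is at most $e^{Cx^2}$. Rescale the weights to be bounded by one, and fix a starting index and $t$. Apply the exponential Markov inequality, with parameter $\pm1/(2\sqrt t)$, to the sum over the first $t$ moves with nonzero weight. The failure probability is at most $Ce^{-b^2/2}$.

*(v)* Fix an interval $\Lambda$ appearing in (2), and put $e_\Lambda=\int\chi_\Lambda\,d\nu_i$. Given the past, a nonzero trade at $x\in V_z$ has size
$$a(x)=a^0-\sum_{\Lambda'}\operatorname{sgn}(e_{\Lambda'})\chi_{\Lambda'}(x),$$
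where $a^0$ does not depend on $x$ and $|a(x)|\le2\bar A$. The trade changes $e_\Lambda$ by $a(x)\chi_\Lambda(x)$. By orthogonality of the Haar functions, this change has mean $-\operatorname{sgn}e_\Lambda$ when $x$ is uniform on $\Lambda$.

Whether the window is available for such a trade is known one date in advance. By A3, given the past and a trade in $\Lambda$, the density of $x$ relative to the uniform law is within $2b\delta$ of one. Let $\zeta$ be $\operatorname{sgn}(e_\Lambda)$ times the change in $e_\Lambda$. Then $|\zeta|\le2\bar A$, and its conditional mean is at most $-1+4\bar Ab\delta\le-1/2$.

By Hoeffding's lemma, $\exp(\sum\zeta/(4\bar A^2))$ is a supermartingale along the trades in $\Lambda$. So, from a given starting trade, $\sum\zeta$ ever exceeds $4\bar A^2b^2$ with probability at most $e^{-b^2}$. Take a union bound over starting trades, and sum from the last change of sign of $e_\Lambda$. This gives
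$$|e_\Lambda|\le2\bar A+4\bar A^2b^2\le Cb^{36}.$$

Next, by A3, the probability that two of the first $N$ landings share a subinterval of depth $6b$ is at most $2N^22^{-6b}\le2e^{-2b}$.

On $V_z$, the function $x\mapsto1\{x<y\}-\lambda(y)$ is a sum of at most $6b$ functions $\chi_\Lambda$, with coefficients bounded by one, plus a remainder. The remainder is bounded by one and supported on a single subinterval of depth $6b$. Integrating against $\nu_i$ proves (v).

*(vi)* During a crossing, $X$ comes within $b$ of $\ell$ times the nearer endpoint of the block, and later within $b$ of $\ell$ times its midpoint. By (P), except with conditional probability $2\varepsilon$, the label equals that endpoint and later equals the midpoint. A new bet on the block is then opened during the crossing. As in (iii), except with probability $e^{-b^2}$, at most $4\varepsilon t+b^2$ of the first $t$ crossings fail in this way, for all $t$.

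Adding the bounds, the total failure probability is at most $2N\varepsilon^b+2e^{-2b}+Ce^{Cb-b^2/16}$. This is below $e^{-b}$ for $b\ge b_0$. ∎

## C Proofs of the Corollaries

We prove Corollary 1 and Corollary 2(i) together, with $b=\lceil\log N\log\log N\rceil$. Constants may now depend on $\tau_1$ and on the fixed $\theta$, but are uniform in $|\phi|\le1/2$.

*Step 1: a reference process.* Write $\mu_n=M_n+r_n$, where
$$M_n=\theta(1)\sum_{m\le n}\eta_m,\qquad r_n=-\sum_{j<n}\Big(\sum_{i>j}\theta_i\Big)\eta_{n-j}.$$
As a reference process, take $X_n=\mu_n$ with each innovation conditioned on $|\eta_n|\le2\sqrt b$.

For Corollary 1, the stationary version of $r_n$ is a nondegenerate centred normal variable. By symmetry, we can fix $\rho\in(0,1]$ so that
$$\{|\eta_n|<1,\ s\,r_n<-2\rho\}\tag{8}$$
has positive stationary probability for both signs $s$. Given the past, $\eta_n$ and $r_n$ are affine in $X_n$. Let $G_n^s$ be the set of values of $X_n$ for which $|\eta_n|\le2$ and $s\,r_n\le-\rho$.

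For Corollary 2, $r_n=-\phi\Delta X_n/(1-\phi)$. Let $\rho$ be the largest power of two not exceeding $|\phi|/(1-\phi)$, so that $|\phi|/3\le\rho\le1$. Let $G_n^s=X_{n-1}+s\operatorname{sgn}(\phi)[1,2]$ if $|\Delta X_{n-1}|\le1$, and let it be empty otherwise. In place of (8), use
$$\{|\Delta X_{n-1}|<1,\ 5/4<s\operatorname{sgn}(\phi)\Delta X_n<7/4\},\tag{9}$$
whose stationary probability is bounded away from zero.

In both cases A2 holds by construction. For large $N$, A1 and A5 hold, and so does A3 because $|\eta_n|\le3$ on $G_n^s$.

To check A4, put $m=n+b^2$, and first leave the innovations after date $n$ untruncated. Conditionally on date $n$, $X_m$ is normal, with mean within $O(b)$ of $V$ and variance of exact order $b^2$. Its density on $V$ is thus at least $c/b$ for some $c>0$.

Consider the two variables defining (8) or (9) at date $m$. Because $\sum j^2|\theta_j|<\infty$, their conditional mean and covariance are within $o(1)$ of the stationary values. Their covariance with $X_m$ is $O(1)$, so this remains true after conditioning on $X_m=x\in V$. The open event (8) or (9) therefore has conditional probability bounded away from zero. On that event, $V\subset G_m^s$.

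The probability in A4 is hence at least $c'\delta/b$ for some $c'>0$. Truncation changes it by at most $2b^2e^{-2b}$, so A4 holds for large $N$.

*Step 2: transfer to (3).* The conclusions of Theorem 2 define a set of paths $(X_0,\dots,X_N)$. Without truncation, its complement has probability at most $e^{-b}+2Ne^{-2b}\le3e^{-b}$.

Under (3), $Q_{n,1}-Q_{0,1}$ differs from $\mu_n$ by deterministic increments whose squares sum to $O(\log N)$. Since $1/\theta$ is bounded on the unit disc, this amounts to shifting the mean of $(\eta_1,\dots,\eta_N)$ by a vector of squared norm $O(\log N)$. The likelihood ratio therefore has second moment $N^{O(1)}$. By the Cauchy-Schwarz inequality, the conclusions of Theorem 2 fail under (3) with probability at most $N^{O(1)}e^{-b/2}\to0$.

*Step 3: the final interval is well crossed.* In both cases $b^{35}L=o(\sqrt N)$. The final interval has bounded width, and $Y-Q_{N,1}=O_{\Pr}(1)$. It therefore suffices to show that $X$ crosses $[X_N-2L,X_N+2L]$ at least $b^{35}$ times, with probability tending to one.

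Uniformly in $t$, $X_{N-t}-X_N$ is within $O_{\Pr}(\sqrt{\log N})$ of
$$\Gamma_t=-\theta(1)\sum_{j<t}\eta_{N-j}+\Phi^{-1}(\tau_1)(\sqrt{t+1}-1).$$
So we need only count crossings of $[-3L,3L]$ by $\Gamma$.

By Donsker's theorem, $\Gamma_{\lfloor Nx\rfloor}/\sqrt N$ converges to a nondegenerate Brownian motion plus $\Phi^{-1}(\tau_1)\sqrt x$. For uniformity in $\phi$, we argue along subsequences on which $\phi$ converges. By the law of the iterated logarithm, the limit takes both signs arbitrarily close to $x=0$. Given $\gamma>0$, there is thus $x_0>0$ such that, for large $N$, $\Gamma$ changes sign in $[x_0N,N/2]$ with probability at least $1-\gamma$.

Consider the $t_N$ steps after the first such change of sign, where $t_N/N\to0$ and $t_N/(b^{35}L)^2\to\infty$. Their means are $O(N^{-1/2})$, so their law is within $o(1)$ in total variation of a driftless Gaussian walk. With probability tending to one, all steps of $\Gamma$ are smaller than $L$.

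Reflect the driftless increments each time the walk completes a passage to the next side of $[-3L,3L]$. This produces another Gaussian walk. If that walk exceeds $8L(b^{35}+1)$, the required crossings have been made, and this happens within $t_N$ steps with probability tending to one. Since $\gamma$ is arbitrary, the claim follows.

*Step 4: the tests.* By Steps 2 and 3, with probability tending to one, $\widehat U\ge(\tau_2-\tau_1)b^2/2$ and $\widehat U_Y\ge b^2/2$. This gives the power statement of Corollary 1. A rationalisable law is rejected with probability at most $\alpha$, so (3) is not rationalisable for large $N$.

For Corollary 2(i), average the statistic over both signs of $\phi$ and over all powers of two $\rho\in[1/N,1]$. There are at most $4b$ nonnegative terms, so the average diverges in probability. The test based on it has level $\alpha$ by Theorem 1.

*Step 5: the lower bound.* At $\phi=0$ the path is optimal for $Y$. The Kullback-Leibler divergence of the joint law of the path and $Y$ under $\phi$ from the law under $\phi=0$ is
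$$\frac{\phi^2}{2}\sum_{n=1}^{N-1}\mathrm E[(\Delta\mu_n)^2]+\frac12\mathrm E[r_N^2]\le CN\phi^2.$$
Pinsker's inequality gives Corollary 2(ii), with or without the outcome. ∎
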